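# Minimax estimation in orthogonal linear regression with $\ell_q$ constraints and uncorrelated errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression model $Y=X\beta+\epsilon$ with orthogonal design $X'X=d^2I_p$ and squared error loss, when only the mean $0$ and the covariance matrix $\sigma^2I_n$ of $\epsilon$ are known. The vector $\beta$ lies in an $\ell_q$-ball of radius $\rho$, with $0<q<2$. We determine exactly when the minimax linear estimator is minimax among all estimators. The answer depends on the fractional part of $\tau=p\sigma^2/(d\rho)^2$: minimaxity fails on disjoint open intervals of values of $\tau$, whose number is asymptotic to $(p/4)^{1/3}$. For $q\le1$ and $\tau\ge1$ we find the minimax risk and a minimax estimator in closed form, in every dimension. On the exceptional intervals this estimator is a lasso applied to clipped least-squares coefficients. For $\tau\ge1$ the ratio of the minimax linear risk to the minimax risk is at most $18-12\sqrt2\approx1.03$, and this constant is best possible.

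*Keywords:* Linear regression; Minimax estimator; Sparsity; Least favourable distribution

## 1. Introduction

Consider the model
$$Y=X\beta+\epsilon, \tag{1}$$
where $Y\in R^n$ is observed, $X\in R^{n\times p}$ is known, and $\beta$ belongs to a given set $\Theta\subset R^p$. The distribution of $\epsilon$ is an unknown member of
$$\mathscr P=\{P: E_P\,\epsilon=0,\ \mathrm{Cov}_P\,\epsilon=\sigma^2I_n\},$$
with $\sigma>0$ known. Write $\mathscr D$ for the class of all Borel estimators, $\mathscr D_L$ for the linear ones and $\|\cdot\|$ for the Euclidean norm. We compare
$$r(\Theta)=\inf_{\hat\beta\in\mathscr D}\ \sup_{P\in\mathscr P,\ \beta\in\Theta}E_P\|\hat\beta(Y)-\beta\|^2$$
with the quantity $r_L(\Theta)$ obtained by taking the infimum over $\mathscr D_L$.

Minimax linear estimation under constraints goes back to Kuks and Olman (1971); see also Pilz (1986). Wilczyński (2007) proved that $r(\Theta)=r_L(\Theta)$ for ellipsoids whose axes agree with those of the design and the loss. His last section treats a non-commuting example by means of a prior concentrated on $2p$ points of the coordinate axes. Such points also lie in sets much smaller than the ellipsoid. This leads us to ask whether the linear estimator remains minimax on the sparse sets
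$$\Theta_q=\Big\{\beta:\sum_{i=1}^p|\beta_i|^q\le\rho^q\Big\},\quad 0<q<2,\qquad\qquad V=\{\pm\rho e_1,\dots,\pm\rho e_p\},$$
and, if it does not, which estimator takes its place. Throughout we assume

**Condition 1.** $X'X=d^2I_p$ for some $d>0$.

Put
$$\tau=\frac{p\sigma^2}{d^2\rho^2},\qquad m=\lfloor\tau\rfloor+1,\qquad f=\tau-\lfloor\tau\rfloor. \tag{2}$$

For normal errors the sets $\Theta_q$ are the standard example of the failure of linear methods. Donoho and Johnstone (1994) showed that the ratio of the two minimax risks tends to infinity when $p\to\infty$ with $\tau$ fixed; Aolaritei et al. (2025) review and extend the normal theory. For errors restricted only by their covariance, Juditsky and Nemirovski (2018) proved that linear rules are optimal up to logarithmic factors on spectratopes. They cite the $\ell_1$-ball as a set on which such rules can be far from optimal. Peng et al. (2026) study rates for constrained means under heavy-tailed sampling. We know of no exact finite-dimensional solution on $\Theta_q$ for the class $\mathscr P$. The closest result is implicit in Wilczyński's example, whose argument gives $r(\Theta_q)=r_L(\Theta_q)$ for $\tau\ge p$.

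We prove that the minimax linear estimator is minimax on $\Theta_q$ if and only if
$$p\,f(1-f)\le m(m+1)\,\tau. \tag{3}$$
For example, when $p=35$ it fails to be minimax precisely for $\tau\in(0,33/35)\cup(7/5,10/7)$. When (3) fails, $q\le1$ and $\tau>1$, we give a nonlinear minimax estimator and its risk explicitly. Section 3 shows that, for $\tau\ge1$, the high-dimensional $\ell_1$-ball is the worst case for linear rules in a large family of parameter spaces. As in Wilczyński's paper, the least favourable errors vary with $\beta$. They are in general dependent, and we make no claim about minimaxity under independent errors.

Several ingredients have antecedents. Sums of copies of the signal produce linear posterior means (see Akyol et al., 2012). Mixtures of two adjacent lattice distributions are least favourable in the detection problems of Shamai and Verdú (1992). Lemma 3 below resembles the inequalities of Bollobás (1976) and of Harremoës and Topsøe (2001), in which uniform probability vectors are also extremal. Our estimator combines clipping in the manner of Huber (1964) with the lasso of Tibshirani (1996).

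## 2. Main result

We first pass to a canonical form. Let $\hat\beta_{LS}=d^{-2}X'Y$, and let the columns of $U_0$ form an orthonormal basis of the null space of $X'$. Observing $Y$ is equivalent to observing $Z_0=U_0'\epsilon$ and
$$Z=\hat\beta_{LS}/\rho=\theta+\xi,\qquad \theta=\beta/\rho,\qquad E\xi=0,\qquad \mathrm{Cov}\,\xi=s^2I_p,\qquad s^2=\tau/p.$$
All risks scale by $\rho^2$, so in the proofs we take $\rho=1$. We also write $t=1+\tau=m+f$.

The linear problem has a standard solution (cf. Pilz, 1986) under the following assumption. The sets $V$ and $\Theta_q$ satisfy it, by taking the uniform distribution on $V$.

**Condition 2.** $\Theta$ is contained in $\{\|\beta\|\le\rho\}$ and carries a probability distribution with mean $0$ and covariance matrix $(\rho^2/p)I_p$.

**Theorem 1.** *Under Conditions 1 and 2 the estimator $\hat\beta_{ML}=\hat\beta_{LS}/(1+\tau)$ is minimax linear, and $r_L(\Theta)=\rho^2\tau/(1+\tau)$.*

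**Proof.** The risk of $Z/t$ is
$$(\tau+\tau^2\|\theta\|^2)/t^2\le\tau/t. \tag{4}$$
Under the distribution in Condition 2, the average risk of a rule $KZ+K_0Z_0$ is at least
$$p^{-1}\operatorname{tr}\{(K-I)'(K-I)+\tau K'K\}.$$
The minimum of this expression over $K$ is $\tau/t$. □

**Lemma 1.** *Let $\rho=1$ and let $(\theta,Z)$ be a random pair with $\theta\in\Theta$, $E(Z\mid\theta)=\theta$ and $\mathrm{Cov}(Z\mid\theta)=s^2I_p$. Then $r(\Theta)\ge E\|\theta-E(\theta\mid Z)\|^2$.*

**Proof.** Take $Z_0\sim N(0,\sigma^2I_{n-p})$ independent of the pair. Given $\theta$, the distribution of $\epsilon=X(Z-\theta)+U_0Z_0$ belongs to $\mathscr P$. The maximum risk of any estimator is therefore at least the Bayes risk, which is the stated bound. □

Next we construct the nonlinear estimator. Failure of (3) means that
$$0<s^2<\frac{f(1-f)}{m(m+1)}. \tag{5}$$
The definitions below and Lemmas 2–4 use only (5), and not the relation $s^2=\tau/p$.

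By (5), $0<f-ms^2<1$. Hence the equation
$$\sqrt\alpha-s\sqrt{1-\alpha}=\sqrt{f-ms^2} \tag{6}$$
has a unique solution in $(0,1)$, namely
$$\alpha=\left(\frac{\sqrt{f-ms^2}+s\sqrt{1-f+(m+1)s^2}}{1+s^2}\right)^2 .$$
Define
$$u=1+s\sqrt{\frac{\alpha}{1-\alpha}},\qquad v=1-s\sqrt{\frac{1-\alpha}{\alpha}},$$
$$\kappa=\frac{uv}{u-v},\qquad g=\frac{v}{u-v}-m,\qquad \lambda=\frac1{m(m+1)uv}.$$
By (6), $\sqrt\alpha\,v=\sqrt{f-ms^2}$, so $0<v<1<u$. Let the random pair $(M,a)$ equal $(m,u)$ with probability $1-\alpha$ and $(m+1,v)$ with probability $\alpha$.

**Lemma 2.** *Under (5) we have*
$$Ea=1,\qquad \mathrm{Var}\,a=s^2,\qquad E(Ma^2)=t, \tag{7}$$
*and also $Ma=\kappa-ga$, $g>0$ and $E(1/M)>1/t$.*

**Proof.** The first two equalities in (7), and the relation $Ma=\kappa-ga$, follow directly from the definitions. For the third, $E(Ma^2)=m(1+s^2)+\alpha v^2=m+f$.

Multiplying $Ma=\kappa-ga$ by $a$, and then by $Ma$, gives
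$$t=\kappa-g(1+s^2),\qquad E[(Ma)^2]=\kappa(\kappa-g)-gt.$$
Hence $E[(Ma)^2]-t^2=gs^2(\kappa+t)$. On the other hand, $(M-m)(M-m-1)a^2=0$ gives
$$E[(Ma)^2]=(2m+1)t-m(m+1)(1+s^2).$$
Comparing the two expressions, we obtain
$$gs^2(\kappa+t)=f(1-f)-m(m+1)s^2>0 .$$
Thus $g>0$, and $Ma$ is not constant. The Cauchy–Schwarz inequality $1=(Ea)^2\le E(Ma^2)E(1/M)$ is therefore strict. □

Put $b=(1+\lambda)/2$ if $m\ge2$, and $b=\infty$ if $m=1$. Let
$$\psi(y)=\int_0^y\min\{b,\ \lambda(\kappa-g|x|)_+\}\,dx,\qquad y\in R .$$
This function is odd, non-decreasing, bounded and Lipschitz, and it is concave on $[0,\infty)$. Our estimator is
$$\hat\beta^*=\rho\,\delta(Z),\qquad \delta(Z)=\operatorname*{arg\,min}_{\|w\|_1\le1}\ \sum_{i=1}^p\big(\psi(Z_i)-w_i\big)^2. \tag{8}$$

We record some properties of the constants. Since $g>0$, we have $(m+1)v>mu$, and so $\lambda<1/(mu)^2$. Consequently,
$$\frac{b^2}{\lambda}>\frac{25}{16}\quad\text{and}\quad \lambda(\kappa-gv)=\lambda(m+1)v=\frac1{mu}<b. \tag{9}$$
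Both inequalities are trivial for $m=1$. For $m\ge2$ they follow from $\lambda<1/4$ and $1/(mu)<1/2$. Moreover,
$$\lambda\kappa^2=\frac{(m+g)(m+1+g)}{m(m+1)}>1. \tag{10}$$
By (9) and $\kappa-gu=mu>0$, we have $\psi'(y)=\lambda(\kappa-gy)$ on $[v,u]$. Hence
$$2\psi(u)-2\psi(v)=\lambda(u-v)\{mu+(m+1)v\}=\lambda\{mu^2-(m+1)v^2\}+\frac1m-\frac1{m+1}.$$
This shows that
$$C:=2\psi(a)-\lambda Ma^2-1/M \tag{11}$$
has the same value at both values of $(M,a)$.

The following inequality is the key to the upper bound.

**Lemma 3.** *Assume (5), and for $w\ge0$ let $\Phi(w)=\max_{y\ge0}\{2w\psi(y)-\lambda y^2\}-w^2$. If $w_1,\dots,w_l\ge0$ and $\sum w_i\le1$, then $\sum\Phi(w_i)\le C$.*

**Proof.** The maximizing $y$ solves $w\psi'(y)=\lambda y$. For $w>0$ it equals
$$y(w)=\min\{bw/\lambda,\ \kappa w/(1+gw)\}.$$
The first expression is the smaller one exactly when $w<w_0:=(\lambda\kappa/b-1)_+/g$. By (9), $w_0<1/(m+1)$. Thus $y(1/m)=u$ and $y(1/(m+1))=v$, and (11) gives
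$$\Phi(1/m)=C/m,\qquad \Phi(1/(m+1))=C/(m+1). \tag{12}$$

The derivative $F(w)=\Phi'(w)=2\psi(y(w))-2w$ is continuous. For $w\ne w_0$ it satisfies $F'=2(J-1)$, where
$$J(w)=\frac{\lambda y(w)y'(w)}{w}=\begin{cases}b^2/\lambda,& 0<w<w_0,\\[2pt] \lambda\kappa^2/(1+gw)^3,& w>w_0.\end{cases}$$
If $w_0>0$, then $J(w_0+)=b^2/\{\lambda(1+gw_0)\}<J(w_0-)$. So $J$ is positive and non-increasing, and $J(0+)>1$ by (9) and (10). It follows that $F$ is concave, $F(0)=0$, and $F>0$ just to the right of $0$. Also, $F$ is constant on no interval, so it takes each value at most twice.

Let $\mathcal I=(1/(m+1),1/m)$. By (12) and Rolle's theorem, $F-C$ has a zero in $(0,1/(m+1))$ and a zero in $\mathcal I$. Being concave, it is non-negative between these zeros and non-positive elsewhere. Therefore $C\ge0$ and
$$\Phi(w)\le Cw\quad\text{for } w\notin\mathcal I. \tag{13}$$

After appending zeros we may assume that $l\ge m+1$. Let $(w_i)$ maximize $\sum\Phi(w_i)$ under the given constraints, and suppose that the maximum exceeds $C$. By (13), some coordinate $z$ lies in $\mathcal I$. Since mass can be moved between positive coordinates, $F$ has the same value at all of them.

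Suppose that $\sum w_i<1$. Then this common value is $0$, and all positive coordinates equal $z$, the only positive zero of $F$. There are at most $m$ of them. Replacing a zero coordinate by a small positive number then increases the sum, which is impossible. Hence $\sum w_i=1$.

As $1/z$ is not an integer, the positive coordinates take exactly two values $x_1<x_2$. One of these is $z$, and $F(x_1)=F(x_2)$. There are two cases.

*Case $x_1\ge w_0$.* On $(x_1,x_2)$ the function $J$ is strictly convex and has mean value $1$. Hence $J(x_1+)+J(x_2)>2$. Replacing one pair $(x_1,x_2)$ by $(x_1+\eta,x_2-\eta)$, with $\eta>0$ small, changes the sum by
$$\{J(x_1+)+J(x_2)-2\}\eta^2+o(\eta^2)>0 .$$

*Case $x_1<w_0$.* Here $m\ge2$ and $x_2=z<1/2$, so at least three coordinates are positive. Increase one coordinate equal to $x_1$ by $2\eta$, and decrease two other positive coordinates by $\eta$ each. The first-order terms cancel. Since $J>0$, for small $\eta>0$ the sum changes by at least
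$$\{4(b^2/\lambda-1)-2\}\eta^2,$$
which is positive by (9).

Both cases contradict maximality. □

**Lemma 4.** *Assume (5), and put $\bar\psi=E\psi(a)$. Let $\zeta$ be a real random variable with mean $x\le1$ and variance $s^2$. If $x=1$, then $E\psi(\zeta)\ge\bar\psi$. If $m\ge2$, then $\bar\psi\le b$ and $E\psi(\zeta)\ge\bar\psi-b(1-x)$.*

**Proof.** Let $Q$ be the quadratic polynomial that agrees with $\psi$ on $[v,u]$, so that $Q'(y)=\lambda(\kappa-gy)$. We have $\psi'\le Q'$ on $(-\infty,v]$. By (9), $\psi'=(Q')_+\ge Q'$ on $[v,\infty)$. Thus $\psi\ge Q$ on $R$.

The variables $\zeta+1-x$ and $a$ have the same first two moments. Hence
$$E\psi(\zeta+1-x)\ge EQ(\zeta+1-x)=EQ(a)=\bar\psi .$$
For $m\ge2$ the remaining assertions follow because $\psi$ is $b$-Lipschitz, $\psi(0)=0$, $a>0$ and $Ea=1$. □

We can now state the main result.

**Theorem 2.** *Consider model (1) under Condition 1.*

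*(a) If (3) holds, then $\hat\beta_{ML}$ is minimax in $\mathscr D$ on $V$ and on every $\Theta_q$, $0<q<2$.*

*(b) If (3) fails, then the estimator $\hat\beta^*$ defined by (8) is minimax in $\mathscr D$ on $V$. If in addition $\tau>1$, it is minimax on every $\Theta$ with $V\subset\Theta\subset\Theta_1$, and in particular on $\Theta_q$ for $0<q\le1$. In all these cases the minimax risk is*
$$\rho^2\left(1-\frac1m+\frac{\alpha}{m(m+1)}\right), \tag{14}$$
*which is strictly less than $\rho^2\tau/(1+\tau)$.*

*(c) If (3) fails, then $r(\Theta_q)<r_L(\Theta_q)$ for every $0<q<2$.*

**Proof.** We begin with a family of pairs $(\theta,Z)$ to which Lemma 1 applies. Let $\theta$ be uniform on $V$. Independently, let $(M,a)$ be any random pair with $M\in\{1,\dots,p\}$ and $a\ge0$ that satisfies (7). Choose uniformly $M-1$ distinct coordinate axes other than that of $\theta$, and on each of them take a unit vector with an independent symmetric sign. Let $Z$ be $a$ times the sum of $\theta$ and these vectors.

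Then $E(Z\mid\theta)=\theta$, and $\mathrm{Cov}(Z\mid\theta)$ is diagonal. Its entry on the axis of $\theta$ is $\mathrm{Var}\,a=s^2$. Its other entries are equal to each other, and its trace is $E(Ma^2)-1=ps^2$. So $\mathrm{Cov}(Z\mid\theta)=s^2I_p$.

A non-zero $Z$ determines $a$ and $M$, and given such a $Z$ each of the $M$ summands is equally likely to be $\theta$. Hence
$$E(\theta\mid Z)=\frac{Z}{Ma}\ \text{ if } Z\ne0,\qquad E(\theta\mid Z=0)=0. \tag{15}$$

(a) Consider the distributions of $(M,a)$ for which $Ea=1$ and $Ma\in\{0,t\}$. They form a convex set, on which $E(Ma^2)=t$ and $\mathrm{Var}\,a$ is an affine function of the distribution. The following members are available.

- The one with $M=1$ and $a\in\{0,t\}$ has $\mathrm{Var}\,a=\tau\ge s^2$.
- If $t\ge p$, the one with $M=p$ and $a\in\{0,t/p\}$ has $\mathrm{Var}\,a=t/p-1\le s^2$.
- If $t<p$, the one with $M\in\{m,m+1\}$ and $a=t/M$ has
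$$\mathrm{Var}\,a=\Big(\frac tm-1\Big)\Big(1-\frac t{m+1}\Big)=\frac{f(1-f)}{m(m+1)},$$
which is at most $s^2$ by (3).

Some mixture therefore satisfies (7). For this mixture (15) reads $E(\theta\mid Z)=Z/t$, and by (4) the Bayes risk is $\tau/t$. Lemma 1 gives $r(V)\ge\tau/t$. Since $V\subset\Theta_q$, assertion (a) follows from Theorem 1.

(b) Failure of (3), together with $\tau\ge f$, implies $p>m(m+1)$. We may thus use the pair $(M,a)$ of Lemma 2 in the construction above. By (15) and Lemma 1,
$$r(V)\ge1-E(1/M).$$
The right-hand side is (14), and it is less than $\tau/t$ by Lemma 2.

For the upper bound write $\Psi=(\psi(Z_1),\dots,\psi(Z_p))'$. The vector $\delta=\delta(Z)$ is the projection of $\Psi$ on the convex set $\Theta_1$. So for $\theta\in\Theta_1$,
$$\|\delta-\theta\|^2\le\|\Psi-\theta\|^2-\|\Psi-\delta\|^2=\|\theta\|^2-2\theta'\Psi+2\delta'\Psi-\|\delta\|^2 .$$
The definition of $\Phi$ gives $2\delta_i\psi(Z_i)-\delta_i^2\le\lambda Z_i^2+\Phi(|\delta_i|)$. Summing over $i$ and using Lemma 3, we obtain, for every $P\in\mathscr P$,
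$$E\|\delta-\theta\|^2\le(1+\lambda)\|\theta\|^2+\lambda\tau+C-2E(\theta'\Psi). \tag{16}$$

Apply Lemma 4 to $\zeta=\mathrm{sign}(\theta_i)Z_i$ for each $\theta_i\ne0$. If $\theta\in V$, it gives $E(\theta'\Psi)\ge\bar\psi$. If $m\ge2$ and $\theta\in\Theta_1$, it gives
$$E(\theta'\Psi)\ge\sum_i|\theta_i|\{\bar\psi-b(1-|\theta_i|)\}\ge b\|\theta\|^2-(b-\bar\psi). \tag{17}$$
In the second case $2b=1+\lambda$, so the terms in $\|\theta\|^2$ cancel in (16). In both cases the risk is at most
$$1+\lambda t+C-2\bar\psi .$$
Taking expectations in (11) gives $C=2\bar\psi-\lambda t-E(1/M)$. The risk is thus at most $1-E(1/M)$, which matches the lower bound.

(c) The map $\delta$ is Lipschitz. By Minkowski's inequality, so is
$$\theta\mapsto\sup_{P\in\mathscr P}\big(E_P\|\delta(\theta+\xi)-\theta\|^2\big)^{1/2}.$$
By (b), there are therefore an $\eta>0$ and an open set $O\supset V$ on which the risk of $\delta$ is at most $\tau/t-\eta$, uniformly in $P$.

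Since $q<2$, the only points of $\Theta_q$ with Euclidean norm $1$ are those of $V$. By (4) and compactness, the risk of $Z/t$ on $\Theta_q\setminus O$ is at most $\tau/t-\eta'$ for some $\eta'>0$. The risk of $\delta$ on that set is at most $4$.

By convexity of the loss, the estimator $(1-c)Z/t+c\,\delta(Z)$ has risk at most $\tau/t-c\eta$ on $\Theta_q\cap O$. On $\Theta_q\setminus O$ its risk is at most $(1-c)(\tau/t-\eta')+4c$. Both bounds are less than $\tau/t$ for small $c>0$. □

The exceptional values of $\tau$ can be listed explicitly. Put
$$N_k=k(k+1)\big(\sqrt k+\sqrt{k-1}\big)^2,\qquad k=1,2,\dots$$

**Corollary 1.** *Assume Condition 1 and $0<q<2$. The set of $\tau$ for which $\hat\beta_{ML}$ is not minimax on $\Theta_q$ is the union, over all $k$ with $N_k<p$, of the non-empty open intervals*
$$\Big\{\tau>0:\ \tau+\frac{k(k-1)}{\tau}<2k-1-\frac{k(k+1)}p\Big\}\subset(k-1,k).$$
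*The number of these intervals is asymptotic to $(p/4)^{1/3}$ as $p\to\infty$.*

**Proof.** For $k=m$ we have
$$\frac{f(1-f)}\tau=2k-1-\tau-\frac{k(k-1)}\tau .$$
As a function of $\tau>0$, the right-hand side is concave and is positive only on $(k-1,k)$. Its supremum is $(\sqrt k-\sqrt{k-1})^2=k(k+1)/N_k$. Now apply Theorem 2 and note that $N_k\sim4k^3$. □

Thus the linear estimator is always minimax for $p\le2$. The first interval, $(0,1-2/p)$, appears at $p=3$, the second at $p=35$ and the third at $p=119$.

If $p\to\infty$ with a non-integer $\tau>1$ fixed, then $\alpha\to f$ and
$$\psi(y)\to\frac12\Big(1+\frac1{m(m+1)}\Big)\max\{-1,\min\{y,1\}\}.$$
In this limit the minimax rule clips each least-squares coefficient at $\pm\rho$, shrinks it by a fixed factor, and projects the result on the $\ell_1$-ball.

## 3. The case of other parameter spaces

Condition 2 is satisfied by many sets besides $\Theta_q$. For a convex body it says that the ball of radius $\rho$ is the ellipsoid of least volume containing $\Theta$ (John, 1948; Ball, 1992). One example is the nuclear norm ball $\Theta_*$. Here $p=p_1p_2$, and $\Theta_*$ consists of the $p_1\times p_2$ matrices whose singular values have sum at most $\rho$. It contains $V$ and lies in the Euclidean ball, so Condition 2 holds.

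Let $\Lambda$ be the function that agrees with $\tau/(1+\tau)$ at the integers and is linear between them:
$$\Lambda(\tau)=1-\frac{1-f}m-\frac f{m+1}=\frac\tau{1+\tau}\Big(1-\frac{f(1-f)}{m(m+1)\tau}\Big). \tag{18}$$

**Theorem 3.** *Assume Conditions 1 and 2.*

*(a) We have $r(\Theta)\ge\rho^2\Lambda(\tau)$. In particular, $\hat\beta_{ML}$ is minimax when $\tau$ is an integer, and*
$$r_L(\Theta)\le(18-12\sqrt2)\,r(\Theta)\quad\text{for }\tau\ge1 .$$

*(b) If $\Theta$ is convex, then $r_L(\Theta)\le\frac43\,r(\Theta)$ for all $\tau>0$.*

*(c) Fix $\tau\ge1$. Then $r(\Theta_q)/\rho^2\to\Lambda(\tau)$ as $p\to\infty$, for $0<q\le1$. Also $r(\Theta_*)/\rho^2\to\Lambda(\tau)$ as $\min(p_1,p_2)\to\infty$. The constant in (a) is approached in these limits at $\tau=\sqrt2$.*

**Proof.** Let $\vartheta_1,\vartheta_2,\dots$ be independent, with the distribution in Condition 2. Fix an integer $k\ge1$, taking $k=1$ unless $\Theta$ is convex. Let $L$ be independent of the $\vartheta_j$, with mean $k^2\tau$ and with values $\lfloor k^2\tau\rfloor$ and $\lfloor k^2\tau\rfloor+1$. Put
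$$\theta=\frac1k\sum_{j\le k}\vartheta_j,\qquad Z=\frac1k\sum_{j\le k+L}\vartheta_j .$$
This pair satisfies the assumptions of Lemma 1. By exchangeability, $E(\theta\mid Z,L)=kZ/(k+L)$. Revealing $L$ cannot increase the Bayes risk, so
$$r(\Theta)\ge\frac1k-E\frac1{k+L}. \tag{19}$$

(a) For $k=1$ the bound (19) is $\Lambda(\tau)$. By (18) and the proof of Corollary 1,
$$\Lambda(\tau)\ge(1-1/N_m)\,\tau/t .$$
For $\tau\ge1$ we have $N_m\ge N_2=6(3+2\sqrt2)$, and $(1-1/N_2)^{-1}=18-12\sqrt2$. At $\tau=\sqrt2$ these inequalities are equalities.

(b) By (a), only $\tau<1$ needs attention. The bound (19) gives the following.

| Range of $\tau$ | $k$ | Lower bound for $r(\Theta)$ |
|---|---|---|
| $[1/2,\,1]$ | 1 | $\tau/2$ |
| $[1/4,\,1/2]$ | 2 | $(1+4\tau)/12$ |
| $[1/8,\,1/4]$ | 2 | $2\tau/3$ |
| $[1/9,\,1/8]$ | 3 | $1/12$ |
| $(0,\,1/9]$ | 3 | $3\tau/4$ |

Each bound is at least $\frac34\tau/(1+\tau)$ on its range. For the second row this follows from $(1+\tau)(1+4\tau)-9\tau=(1-2\tau)^2$, and for the others it is immediate.

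(c) Integer values of $\tau$ are covered by (a), so let $f>0$. For $\Theta_q$ the assertion follows from (14), because (3) fails for large $p$, and $\alpha\to f$ as $s\to0$.

For $\Theta_*$ put
$$\bar s^2=\frac{\tau(p_1+p_2)}{2p_1p_2},$$
and take $p_1,p_2$ so large that (5) holds with $\bar s$ in place of $s$. Define $\alpha,\lambda,b,\psi,\bar\psi$ and $C$ using $\bar s$. Regard $Z$ as a matrix, let $\Psi$ be obtained by applying $\psi$ to its singular values, and let $\delta$ be the Euclidean projection of $\Psi$ on $\Theta_*$. Von Neumann's trace inequality and Lemma 3, applied to the singular values of $\delta$, give
$$2\operatorname{tr}(\delta'\Psi)-\|\delta\|^2\le\lambda\|Z\|^2+C .$$
Hence (16) holds with $\operatorname{tr}(\theta'\Psi)$ in place of $\theta'\Psi$.

To obtain (17) we use the symmetric dilation, as in Minsker (2018). Let $\theta=\sum_i\theta_ix_iy_i'$ be a singular value decomposition, and put
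$$H=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad h_i=\frac1{\sqrt2}\begin{pmatrix}x_i\\y_i\end{pmatrix}.$$
Since $\psi$ is odd, $x_i'\Psi y_i=h_i'\psi(H)h_i$. By the spectral theorem, the map $\phi\mapsto E\,h_i'\phi(H)h_i$ is integration against a probability distribution on $R$. This distribution has mean $E\,x_i'Zy_i=\theta_i$ and second moment
$$\tfrac12\big(E\|Zy_i\|^2+E\|Z'x_i\|^2\big)=\theta_i^2+\bar s^2 .$$
Lemma 4 therefore yields (17), with the singular values of $\theta$ in place of $|\theta_i|$.

The rest of the proof of Theorem 2(b) now shows that $r(\Theta_*)$ is at most (14), computed with $\bar s$. As $\min(p_1,p_2)\to\infty$ we have $\bar s\to0$, and this bound tends to $\Lambda(\tau)$. Together with (a), this proves (c). □

Theorem 2 decides the minimaxity of $\hat\beta_{ML}$ on $\Theta_q$ for all $p$, $\tau$ and $0<q<2$. It does not give the value of $r(\Theta_q)$ when (3) fails and either $\tau<1$ or $q>1$. We also do not know the best constant in Theorem 3(b).

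## References

Akyol, E., Viswanatha, K., Rose, K., 2012. On conditions for linearity of optimal estimation. IEEE Trans. Inform. Theory 58, 3497–3508.

Aolaritei, L., Jordan, M.I., Pathak, R., Ulichney, A., 2025. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.

Ball, K., 1992. Ellipsoids of maximal volume in convex bodies. Geom. Dedicata 41, 241–250.

Bollobás, B., 1976. On complete subgraphs of different orders. Math. Proc. Cambridge Philos. Soc. 79, 19–24.

Donoho, D.L., Johnstone, I.M., 1994. Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probab. Theory Related Fields 99, 277–303.

Harremoës, P., Topsøe, F., 2001. Inequalities between entropy and index of coincidence derived from information diagrams. IEEE Trans. Inform. Theory 47, 2944–2960.

Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101.

John, F., 1948. Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant. Interscience, New York, pp. 187–204.

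Juditsky, A., Nemirovski, A., 2018. Near-optimality of linear recovery from indirect observations. Math. Statist. Learning 1, 171–225.

Kuks, J., Olman, W., 1971. Minimax linear estimation of regression coefficient I. Izv. Akad. Nauk Eston. SSR 20, 480–482 (in Russian).

Minsker, S., 2018. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Ann. Statist. 46, 2871–2903.

Peng, T., Prasadan, A., Neykov, M., 2026. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.

Pilz, J., 1986. Minimax linear regression estimation with symmetric parameter restrictions. J. Statist. Plann. Inference 13, 297–318.

Shamai, S., Verdú, S., 1992. Worst-case power-constrained noise for binary-input channels. IEEE Trans. Inform. Theory 38, 1494–1511.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B 58, 267–288.

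Wilczyński, M., 2007. Minimax estimation in linear regression with ellipsoidal constraints. J. Statist. Plann. Inference 137, 79–86.
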